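# The Excess Number of Errors of Finite-State Predictors for Bernoulli Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a Bernoulli source with parameter $\theta$, the majority predictor makes an expected total of $1/(2\delta)$ errors beyond the optimum, where $\delta=|1-2\theta|$. It needs an unbounded counter to do so. The corresponding constant $c_K(\theta)$ is studied for predictors with $K$ states and a clock. For every fixed $K\ge4$, it is shown that as $\delta\to0$,**
$$\ln c_K(\theta)\sim (K-3)\left(\frac{(\ln 2)^2}{2\delta}\right)^{1/(K-3)}.$$
**The converse rests on a bound, with a sharp leading constant, on the sensitivity of finite-state tests to the source parameter. With three states, a universal predictor can have finite excess at both $\theta$ and $1-\theta$, where $\theta<1/2$, if and only if $\theta\le1/3$.**

***Index Terms*—Universal prediction, finite memory, Bernoulli processes, bounded regret, coin problem, read-once branching programs.**

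## I. Introduction

In [1], Merhav, Feder, and Gutman showed that ignorance of a Bernoulli parameter $\theta\ne1/2$ costs only a constant number of prediction errors. The majority predictor exceeds the optimum by at most $c_0(\theta)=1/(2|1-2\theta|)$ expected errors, however long the sequence, and in the limit no predictor does better at both $\theta$ and $1-\theta$. The majority rule, however, keeps a count of unbounded range. This suggests the following question: does the excess stay finite when the predictor has only $K$ states, and if so, what replaces $c_0(\theta)$?

For time-invariant machines the excess grows linearly, by the results of Hellman and Cover [2]. We therefore let the machine depend on time. Cover [3] showed that a time-varying four-state machine can identify a coin with vanishing error probability, and Koplowitz [4] showed that three states are necessary and sufficient (see also [5], [6]). Finite excess requires more, namely, that the error probabilities be summable.

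The closest quantitative results concern the *coin problem* of Brody and Verbin [7]. Steinberger [8] proved that a $K$-state machine detecting a bias $\delta$ with constant advantage needs $n$ samples with $\ln n=\Omega(\delta^{-1/(K-2)})$. This is tight up to the unspecified constant. The case of growing $K$ is treated in [9]. For our problem, [8] yields $\ln c_K(\theta)=\Omega(\delta^{-1/(K-2)})$.

In this paper, we show that the true order of $\ln c_K(\theta)$ is the larger quantity $\delta^{-1/(K-3)}$, and we find the leading constant. The order changes because most of the excess accumulates long after the predictor has become right with high probability. One must therefore understand rare events in finite-state machines. Our main tool bounds the derivative of the probability of such an event with respect to the source parameter. The bound resembles Rossman's sensitivity bound for formulas [11], but it holds for arbitrary finite-state tests and its constant is exact. It shows that nested AND–OR tests, of the kind used in [7], [10], are optimal to first order in the exponent.

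Finally, we treat three states. Here finite excess at one source may rule out learning another source at all, and we determine exactly when this happens.

## II. The Least Excess with Four or More States

Let $x_1,x_2,\ldots$ be i.i.d. bits with $\Pr\{x_t=1\}=\theta$. Write $\bar\theta=1-\theta$, $\pi_\theta=\min\{\theta,\bar\theta\}$, and $\delta=|1-2\theta|$. A *$K$-state predictor* $f$ has a state $z_t\in\{1,\ldots,K\}$ determined by $(t,z_{t-1},x_t)$, and a prediction $\hat x_{t+1}$ determined by $(t,z_t)$. Randomized predictors, i.e., mixtures of these, are allowed.

Call a prediction *wrong* if it is the less likely symbol. By [1, eq. (2)], the expected number of errors in $n$ steps, minus $n\pi_\theta$, increases to the *excess*
$$R(f,\theta)=\delta\sum_{t\ge1}P_\theta\{\hat x_t\text{ is wrong}\}.\tag{1}$$
Define $c_K(\theta)=\inf_f\max\{R(f,\theta),R(f,\bar\theta)\}$, the infimum being over $K$-state predictors. Without the memory constraint this is $c_0(\theta)$.

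*Theorem 1:* Fix $K\ge4$, and let $d=K-3$ and $\Lambda=d\,[(\ln2)^2/(2\delta)]^{1/d}$. As $\delta\to0$:

a) $c_K(\theta)\ge\exp\{(1-o(1))\Lambda\}$.

b) $c_K(\theta)\le\exp\{(1+o(1))\Lambda\}$.

c) A single $K$-state predictor has finite excess at every $\theta$ and satisfies
$$\ln R(f,\theta)\le\big[(2\log_2\varphi)^{1/d}+o(1)\big]\Lambda,\qquad\varphi=(1+\sqrt5)/2.$$

For example, with two bits of memory the excess $1/(2\delta)$ becomes $\exp\{(0.2402\ldots+o(1))/\delta\}$. The predictor in part b) is designed for the pair $\{\theta,\bar\theta\}$. Part c) shows that removing this knowledge multiplies the exponent by less than $1.39^{1/d}$. We do not claim that this last factor is the best possible.

To state the tools for part a), we need some definitions. A *test of width $w$ and length $n$* is a time-varying machine with at most $w$ working states at each time. It reads bits in order and may halt at any time, accepting or rejecting, but it must halt by time $n$. A test is *closed* if it does not halt early and its verdict is a function of its state at time $n$. Mixtures are again allowed.

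Let $F(p)$ be the acceptance probability for Bernoulli($p$) input. Primes denote derivatives in $p$, and throughout $p\in[1/4,3/4]$. Trivially, $|F'|\le4nF$. Put
$$g_0=a(p)=\max\left\{\frac1{p\ln(1/p)},\frac1{\bar p\ln(1/\bar p)}\right\},\qquad g_j(T)=a(p)\,(T/j)^j\quad(j\ge1).$$
Note that $a(1/2)=2/\ln2$. By the arithmetic–geometric mean inequality,
$$\max_{0\le S\le T}(T-S)\,g_{j-1}(S)=g_j(T).\tag{2}$$

*Theorem 2:* Fix $w\ge1$. Every test of width $w$, and every closed test of width $w+1$, whose length is at most $e^T$, satisfies
$$|F'(p)|\le\big[u\,g_{w-1}(T)+o(L^w)\big]\,\big(F(p)+e^{-u}\big),\qquad0\le u,T\le L.\tag{3}$$
The remainder, as $L\to\infty$, is uniform in $p,u,T$ and in the test.

The proof is given in Section III. Fix $A>0$, replace $L$ by $(A+1)L$, and take $u=\ln(1/F)+\sqrt L$. This gives
$$|F'|/F\le g_{w-1}(T)\ln(1/F)+o(L^w)\qquad\text{if }F\ge e^{-AL},\ T\le L.\tag{4}$$
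The tests constructed below attain the leading term of (4) at $p=1/2$.

The second tool breaks a test into narrower ones while keeping track of their lengths. Consider a deterministic test of width $w\ge2$ and length $n$. For each $0\le v<n$, distinguish a reachable working state $C_v$, where $C_0$ is the initial state. Let $m_v$ be the probability of being in $C_v$ at time $v$. Let $b_v$ be the probability, starting there, of accepting without another visit to a distinguished state. Splitting at the last such visit gives $F=\sum_vm_vb_v$.

*Lemma 1:* Fix $p$. There are functions $y_j=\alpha_j\beta_j$ and powers of two $N_j\le n$ with the following properties.

1) For each $N$, at most $wn/N$ indices have $N_j=N$.
2) $\alpha_j$ is the acceptance probability of a closed test of width $w$, and $\beta_j$ is that of a test of width $w-1$. Both have length at most $N_j$.
3) The sum $Y=\sum_jy_j$ satisfies $Y(p)=F(p)$, and $Y(q)\le\sum_vb_v(q)$ for all $q$.
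4) At $p$, $|Y'-\sum_vm_vb_v'|\le\Psi\sum_vb_v$, where $\Psi$ is the largest absolute derivative at $p$ of the acceptance probability of a closed test of width $w$ and length at most $n$.

The proof appears in the Appendix. When $n\le e^L$, call $j$ *major* if $y_j(p)\ge(N_j/n)e^{-\sqrt L}$, and *minor* otherwise. Then
$$\ln\frac1{y_j(p)}\le\ln\frac n{N_j}+\sqrt L\quad(j\text{ major}),\qquad\sum_{j\text{ minor}}y_j(p)=O(Le^{-\sqrt L}).\tag{5}$$

From now on $\theta<1/2$.

*Theorem 3:* Let $K=d+3\ge4$, and let $\delta\to0$ and $L\to\infty$ with $\delta L^d=O(1)$. With $g_d$ evaluated at $p=1/2$, put
$$\Gamma=\max_{0\le T\le L}(L-T)\big(e^{\delta g_d(T)}-1\big).$$
Every closed test of width $K$ and length at most $e^L$ satisfies
$$\epsilon\triangleq F(\theta)+1-F(\bar\theta)\ge\frac1{10K}\,e^{-(1+o(1))\Gamma}.$$

If $\delta L^d\to0$, then $\Gamma\sim\delta g_{K-2}(L)$ by (2). For small error probabilities, this recovers the order found in [8] and supplies an explicit constant.

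*Proof of Theorem 3:* We may assume that the test is deterministic and that $\epsilon\le1/4$. Let $p_0=\theta$ and $p_1=\bar\theta$. For a reachable state $z$ at time $t$, let $e^i_t(z)$ be the conditional probability of an incorrect verdict under $p_i$. Let $H^i_t$ minimize $e_t^i$, so that $e^i_t(H^i_t)\le\epsilon$.

Consider the condition that $e_t^{1-i}(H_t^i)\le1/2$ for some $i$. It holds at time zero, when there is only one reachable state, and it fails at the final time. Let $t_0$ be the last time it holds. By symmetry, suppose that it holds with $i=0$.

Form a new test that starts in $H^0_{t_0}$ at time $t_0$. It accepts on reaching any $H^1_t$ with $t>t_0$, and otherwise it gives the original verdict at the end. Its width is $K-1$, and its acceptance probability $\tilde F$ satisfies $\tilde F(p_1)\ge1/2$. Once it accepts, the original test errs under $p_0$ with probability greater than $1/2$. Hence $\tilde F(p_0)\le2\epsilon$.

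Let $C_v$ be the most likely working state of the new test under $p_0$, so that $m_v(p_0)\ge1/(2K)$. Apply Lemma 1 with $p=p_1$. By part 3) and (5),
$$\sum_{j\text{ major}}y_j(p_1)\ge\tfrac12-o(1),\qquad\sum_jy_j(p_0)\le2K\tilde F(p_0)\le4K\epsilon.\tag{6}$$

Fix a major $j$, and put $T=\ln N_j$ and $u(q)=\ln(1/y_j(q))$. Then $u(p_1)\le L-T+\sqrt L$. Apply (4) with $w=d+1$ to both factors of $y_j$. Since $a(q)\to a(1/2)$ on $[\theta,\bar\theta]$, we get
$$|u'(q)|\le g_d(T)\,u(q)+o(L^{d+1})\qquad\text{as long as }u(q)\le AL.$$
Integrate from $p_1$ to $p_0$, a distance $\delta$. Because $\delta L^d=O(1)$, the solution stays below $AL$ if the constant $A$ is large enough. Gronwall's inequality gives
$$u(p_0)-u(p_1)\le(L-T)\big(e^{\delta g_d(T)}-1\big)+o(\delta L^{d+1})\le(1+o(1))\Gamma,$$
where the last step uses $\Gamma\ge\delta g_{d+1}(L)$. Thus $y_j(p_0)\ge e^{-(1+o(1))\Gamma}y_j(p_1)$ for every major $j$, and (6) completes the proof. □

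*Proof of Theorem 1:* For part a), let $\psi(s)=2^{s^d}-1$ and $\lambda=1/\psi'(1)$. The function $\chi=1/\psi$ is convex on $s>0$. Indeed, with $x=s^d\ln2$,
$$\chi''(s)=\chi(1+\chi)\,\frac{xd}{s^2}\,\big[xd\coth(x/2)-(d-1)\big]>0,$$
since $x\coth(x/2)\ge2$. Comparison with the tangent at $s=1$ gives
$$(1+\lambda-s)\psi(s)\le\lambda.$$

Take $L=(1+\lambda)\Lambda$ in Theorem 3. Since $\delta g_d(s\Lambda)=s^d\ln2$, the last inequality says that $\Gamma\le\lambda\Lambda$. Each prediction $\hat x_{t+1}$ is the verdict of a closed test of width $K$ and length $t$. Summing (1) over $t\le e^L$, we obtain
$$R(f,\theta)+R(f,\bar\theta)\ge\frac{\delta}{10K}\,e^{(1+\lambda)\Lambda}\,e^{-(\lambda+o(1))\Lambda}=e^{(1-o(1))\Lambda}.$$

Parts b) and c) use alternating tests, as in [3], [4]. The predictor has two *home* states, 0 and 1, and it predicts the home last visited. Time is divided into stages, and stage $\ell$ consists of $M_\ell$ rounds of two slots each.

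In the first slot, a machine at home 0 runs a test whose acceptance probability $Q_\ell(p)$ increases with $p$. It moves to home 1 on acceptance and returns to home 0 on rejection. A machine at home 1 waits. In the second slot, the roles of the homes and of the input symbols are exchanged. The clock identifies the home being tested, so a test of width $w$ yields a predictor with $w+2$ states.

Under either $\theta$ or $\bar\theta$, one round changes the probability $e$ of the wrong home to at most $(1-Q_\ell(\bar\theta))e+Q_\ell(\theta)$. Within the round, that probability is at most $e+Q_\ell(\theta)$. Put $\rho_\ell=Q_\ell(\theta)/Q_\ell(\bar\theta)$. Then, throughout stage $\ell+1$,
$$\Pr\{\text{wrong prediction}\}\le e^{-M_\ell Q_\ell(\bar\theta)}+\rho_\ell+2\rho_{\ell+1}.\tag{7}$$

We now choose the tests. For part b), let $p_*=\bar\theta$ and keep $\psi$ as above. For part c), let $p_*=1/2$ and $\psi(s)=2^{s^d/2}-2^{-s^d/2}$. In both cases define $s_0$ by $\psi(s_0)=1$, and let $\lambda=1/(s_0\psi'(s_0))$. Thus $s_0=1$ in part b), and $s_0=(2\log_2\varphi)^{1/d}$ in part c).

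The stages start at a sufficiently large constant $\ell$. Let $G_1$ accept if $\ell$ consecutive bits are all ones ($d$ even) or all zeros ($d$ odd). Let $G_{j+1}$ run $k_j$ copies of $G_j$ in consecutive fixed intervals, rejecting as soon as one of them accepts, and accepting otherwise. It needs one additional state, in which to wait after a copy rejects early. So $G_j$ has width $j$.

Write the acceptance probability of $G_j$ as $e^{-u_j(p)}$. Each $u_j$ is monotone, and
$$u_{j+1}=k_j\ln\frac1{1-e^{-u_j}},\qquad|(\ln u_{j+1})'|\ge|u_j'|,\tag{8}$$
where the inequality follows from $\ln\frac1{1-q}\le\frac q{1-q}$.

Successively choose each $k_j$ as large as possible subject to $u_{j+1}(p_*)\le\ell\ln2$ for $j<d$, and $u_{d+1}(p_*)\le\lambda d\ell\ln2$. These bounds are met to within 1, and $u_1(p_*)=(1+O(\delta))\ell\ln2$. Stage $\ell$ uses $G_{d+1}$, whose acceptance probability increases with $p$, and has $M_\ell=\lceil\ell^22^{\lambda d\ell}\rceil$ rounds.

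The predictor has $d+3=K$ states, and the first term of (7) is at most $e^{-\ell^2}$. Since $k_j=O(\ell e^{u_j(p_*)})$, stage $\ell$ has length at most
$$2^{(1+\lambda+O(\delta))d\ell}\,\ell^{O(1)}.\tag{9}$$

To estimate $\rho_\ell$, put $s=d\ell\ln2/\Lambda$. We claim that for fixed $B>0$, uniformly in $\ell\ge\sqrt\Lambda$ and $p\in\{\theta,\bar\theta\}$,
$$\left|\ln\frac{u_{d+1}(p)}{u_{d+1}(p_*)}\right|\ge\min\left\{B,\ (1-o(1))\frac{|p-p_*|}{\delta}\,s^d\ln2\right\}.\tag{10}$$
Suppose that the left side is less than $B$. By (8), $u_d$ varies by less than $B$ between $p$ and $p_*$. It exceeds 1 there, so $\ln u_d$ also varies by less than $B$. Continuing downward, $u_j=(1+o(1))\ell\ln2$ on this interval for every $j\le d$. Hence
$$|(\ln u_{d+1})'|\ge u_d\cdots u_2\,|u_1'|=(1+o(1))\,2\ell(\ell\ln2)^{d-1}=(1+o(1))\frac{s^d\ln2}\delta,$$
which proves (10).

Now $\ln(1/\rho_\ell)=u_{d+1}(\theta)-u_{d+1}(\bar\theta)$ and $u_{d+1}(p_*)=(1+o(1))\lambda s\Lambda$. Taking $B$ large in (10) gives
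$$\ln(1/\rho_\ell)\ge\lambda s\Lambda\,\big[\min\{\psi(s),1+2/\lambda\}-o(1)\big].$$
The stages up to $\sqrt\Lambda+1$ have total length $e^{o(\Lambda)}$. By (7) and (9), the excess under either source is therefore at most
$$e^{o(\Lambda)}+\sum_{\ell\ge\sqrt\Lambda}\exp\Big\{s\Lambda\big[1+\lambda-\lambda\min\{\psi(s),1+2/\lambda\}+o(1)\big]\Big\}.$$

The terms with $\psi(s)\ge1+2/\lambda$ sum to $O(1)$, and there are $O(\Lambda)$ other terms. The function $s[1+\lambda-\lambda\psi(s)]$ is concave, because $\psi$ has nonnegative Taylor coefficients. Its derivative vanishes at $s_0$, where its value is $s_0$. The excess is thus at most $e^{(s_0+o(1))\Lambda}$.

In part c), the predictor does not depend on $\theta$, and the right side of (7) decreases as $\delta$ increases. Finiteness of the bound for small $\delta$ therefore gives finite excess for all $\delta>0$. At $\delta=0$ the excess is zero. □

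## III. Sensitivity of Finite-State Tests

We prove Theorem 2 by induction on the width. Over a stretch of time in which a test is unlikely to halt, some state is always likely. Excursions from the likely states have one state fewer available, so the induction hypothesis applies to them. A complete run is then cut into such stretches.

The following lemma, proved in the Appendix, disposes of closed tests. It combines the monotonicity of optimal programs, used in [7], with the time reversal underlying Siegmund duality [12].

*Lemma 2:* Fix $p$, $n$, a real number $\kappa$, and a sign. The maximum of $\pm F'(p)-\kappa F(p)$ over closed tests of width $w+1$ and length $n$ is at most its maximum over tests of width $w$ and length $n$.

*Proof of Theorem 2:* Inequality (3) is a pair of linear inequalities in $(F,F')$. By averaging and Lemma 2, it suffices to prove it for deterministic tests of width $w$.

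Let $w=1$. Ignore the steps at which both symbols lead to the working state. Each way of halting is then a cylinder event $\omega$, and $|P'(\omega)|\le a(p)P(\omega)\ln(1/P(\omega))$. Each remaining step gives at most two such events, whose probabilities are between $1/4$ and $1$ times the probability of reaching that step. The latter decreases by a factor of at most $3/4$ per step. So only $O(1)$ of the events have probability in any interval $(x/e,x]$. Therefore
$$|F'|\le a(p)uF+a(p)\sum_{\omega:\,P(\omega)<e^{-u}}P(\omega)\ln\frac{e^{-u}}{P(\omega)}\le a(p)uF+O(e^{-u}),$$
which proves (3).

Now let $w\ge2$ and assume the theorem for $w-1$. Thus (3) and (4), with $g_{w-2}$ and remainder $o(L^{w-1})$, hold for tests of width $w-1$ and for closed tests of width $w$. Fix $\eta\in(0,1/4]$ and a constant $A$, to be chosen in terms of $\eta$ and $w$. Remainders below may depend on both.

Start the test from a given working state at a given time, which we relabel zero. Consider a *quiet stretch*, meaning an interval from that time over which the halting probability at $p$ is $h\le\eta$. For $t$ in the stretch, let $h_t$ be the probability of halting by time $t$, and let $\mu_t(z)$ be the probability of working state $z$. Put $D=\max_t|h_t'|/(1-h)$.

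*Step 1: State probabilities in a quiet stretch.* We show that if $\mu_t(z)\ge e^{-AL}$, then
$$\frac{|\mu_t'(z)|}{\mu_t(z)}\le D+O(L^{w-2})\ln\frac1{\mu_t(z)}+o(L^{w-1}).\tag{11}$$

We use the restarting device familiar from quasi-stationary distributions [13]. Let $\nu_r=\mu_r/(1-h_r)$, evaluated at $p$ and then held fixed. Modify the machine so that, instead of halting at time $r$, it moves to a state drawn from $\nu_r$. The modified machine is closed and has width $w$. At parameter $p$, one step carries $\nu_{r-1}$ to $\nu_r$.

Let $\phi_r$ be the probability that the modified machine is in $z$ at time $t$, when started from $\nu_r$ at time $r$. Then $\phi_r(p)=\nu_t(z)$ for all $r\le t$. Splitting at the first restart gives, for every value of the parameter,
$$\phi_0=\mu_t(z)+\sum_{r=1}^t(h_r-h_{r-1})\phi_r.$$
Differentiation at $p$ yields
$$|\mu_t'(z)|\le|h_t'|\,\nu_t(z)+(1+h_t)\max_r|\phi_r'|.$$
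Divide by $\mu_t(z)=(1-h_t)\nu_t(z)$ and apply the induction hypothesis (4) to $\phi_r$. This proves (11).

*Step 2: Halting in a quiet stretch.* We show that
$$D\le\frac{h\,g_{w-1}(T)}{1-2\eta}+o(L^{w-1}).\tag{12}$$

Fix $t$ and regard halting by time $t$ as acceptance. Distinguish the most likely working state at each time, so that $h_t=\sum_vm_vb_v$ with $m_v\ge1/(2w)$. By (11),
$$\Big|\sum_vm_v'b_v\Big|\le hD+o(L^{w-1}).$$

Apply Lemma 1. The induction hypothesis with $u=0$ gives $\Psi=o(L^{w-1})$, and $\sum_vb_v\le2w$. Hence $\sum_vm_vb_v'=Y'+o(L^{w-1})$. For a major index, the induction hypothesis, (5), and (2) give
$$\frac{|y_j'|}{y_j}\le g_{w-2}(\ln N_j)\,(T-\ln N_j+\sqrt L)+o(L^{w-1})\le g_{w-1}(T)+o(L^{w-1}).$$

Minor indices with $y_j\ge e^{-3L}$ have $|y_j'|/y_j=O(L^{w-1})$, so by (5) they contribute $o(1)$ to $Y'$. There are at most $2we^L$ other minor indices. Each has $|y_j'|\le8e^Le^{-3L}$, so these also contribute $o(1)$.

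Since $Y(p)=h_t\le h$, we conclude that
$$|h_t'|\le hD+h\,g_{w-1}(T)+o(L^{w-1}).$$
The maximum of the left side over $t$ is $(1-h)D$, and (12) follows.

We also need a crude bound for the probability $\xi$ that the original test accepts within the stretch. Write $\xi=\sum_vm_vb_v$ with the same distinguished states, where $b_v$ now refers to this event. By (11) and (12), $|m_v'|\le O(L^{w-1})m_v$. Each $b_v$ is the acceptance probability of a test of width $w-1$, so $|b_v'|\le O(L^{w-1})(b_v+e^{-(A+1)L})$. Summing over $v$ gives
$$|\xi'|/\xi=O(L^{w-1})\qquad\text{if }\xi\ge e^{-AL}.\tag{13}$$

*Step 3: Complete runs.* Cut a run into *windows*. Given the current time and state, the next window consists of the longest quiet stretch from there, possibly empty, followed by one more step. The cutting rule is determined at $p$ and held fixed when differentiating.

Each window halts the test with conditional probability greater than $\eta$. Its *outcome* is acceptance in the stretch, rejection in the stretch, or the pair consisting of the state at the end of the stretch and the next bit. There are at most $2w+2$ outcomes. Let $\omega$ be the sequence of outcomes of the run. Then $P(\omega)$ is the product of their conditional probabilities, and $|F'|\le\sum|P'(\omega)|$, the sum being over accepting $\omega$.

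Let $J=\lceil3L/\eta\rceil$, and choose $A$ so that $(2w+2)^Je^{-AL}\le e^{-3L}$ for all $L\ge1$. Call $\omega$ *regular* if it has at most $J$ windows and $P(\omega)\ge e^{-AL}$. The other sequences have total probability at most $2e^{-3L}$. By the trivial derivative bound, they contribute $O(e^{-2L})$ to the sum.

Let $U(\omega)$ be the sum of the halting probabilities $h$ of the quiet stretches that the run survives. For regular accepting $\omega$, add the logarithmic derivatives of the factors of $P(\omega)$. Use (11) and (12) for each stretch survived, the bound 4 for each additional bit, and (13) if the last stretch accepts. The logarithms in (11) sum to at most $AL$, and $J=O(L)$. Therefore
$$\frac{|P'(\omega)|}{P(\omega)}\le\frac{U(\omega)\,g_{w-1}(T)}{1-2\eta}+o(L^w).\tag{14}$$

Consider the product of the factors $(1-h)^{-1}$ over the stretches survived so far, set to zero upon halting. It is a nonnegative supermartingale that starts at 1. Since $(1-h)^{-1}\ge e^h$, the maximal inequality gives $\Pr\{U>x\}\le e^{-x}$.

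The right side of (14) is $O(L^w)$. Hence regular sequences with $U>u+\sqrt L$ contribute $O(L^we^{-u-\sqrt L})=o(1)e^{-u}$. Applying (14) to the remaining sequences, we obtain
$$|F'|\le\left[\frac{u\,g_{w-1}(T)}{1-2\eta}+o(L^w)\right](F+e^{-u}).$$
Since $u\,g_{w-1}(T)=O(L^w)$ and $\eta$ is arbitrary, (3) follows. □

## IV. Three-State Predictors

Two states cannot give finite excess at both $\theta$ and $\bar\theta$ when $0<\theta<1/2$, because the error probabilities cannot both vanish [4], [5]. It remains to consider three states. Say that a predictor *learns* $\theta$ if its expected fraction of errors tends to $\pi_\theta$, and call it *universal* if it learns every $\theta$.

*Theorem 4:*

a) Let $0<\theta\le\zeta<1/2$. There is a three-state predictor that has finite excess at $\theta$ and $\bar\theta$ and learns $\zeta$ and $\bar\zeta$ if and only if $\theta/\bar\theta<\bar\zeta$.

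b) There is a universal three-state predictor with finite excess whenever $\pi_\theta\le1/3$. No universal three-state predictor has finite excess at both $\theta$ and $\bar\theta$ if $1/3<\theta<1/2$.

Taking $\zeta=\theta$ shows that $c_3(\theta)$ is finite exactly when $\theta<(3-\sqrt5)/2\approx0.382$. Between $1/3$ and this value, finite excess is possible, but only by giving up on all nearly fair coins.

*Proof:* For achievability, use the alternating scheme of Section II with a run of $\ell$ ones as the test, so that $Q_\ell(p)=p^\ell$. Let $M_\ell=\lceil\beta^{-\ell}\ell^{-3}\rceil$, where $1/2\le\beta<1$. For any $\theta<1/2$ with $\bar\theta>\beta$, the first term of (7) is doubly exponentially small and $\rho_\ell=(\theta/\bar\theta)^\ell$. Thus $\theta$ and $\bar\theta$ are learned. If also $\theta/\bar\theta\le\beta$, stage $\ell$ contributes $O(\ell^{-2})$ to the excess. Take $\beta=\max\{1/2,\theta/\bar\theta\}$ for part a), and $\beta=1/2$ for part b).

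The negative half of b) follows from a) by taking $\zeta$ near $1/2$. So suppose that $\bar\zeta\le\theta/\bar\theta$ and that the excess is finite at $\theta$ and $\bar\theta$. We show that under $\zeta$ the probability of a wrong prediction has a positive lower limit. Almost every component of a randomized predictor has finite excess at both sources, so by Fatou's lemma we may assume that the predictor is deterministic.

Let $\gamma=\max\{2,\ln\theta/\ln\bar\theta\}$. Then $\theta\ge\bar\theta^\gamma$ and $\bar\zeta\le\bar\theta^{\gamma-1}$. Write $P_0=P_\theta$ and $P_1=P_{\bar\theta}$, and let $\epsilon_t=P_0\{\hat x_{t+1}=1\}+P_1\{\hat x_{t+1}=0\}$. By assumption, $\sum_t\epsilon_t<\infty$. We consider only times beyond which $\epsilon_t<1/3$. The most likely state $H_t^b$ under $P_b$ then predicts $b$. Call these two states homes, and call the third state $B_t$.

A *passage* from home $b$ to a state $z$ at time $t$ starts at some $H_r^b$ with $r<t$, visits $B_i$ for all $r<i<t$, and ends in $z$. Take the largest $r$ for which such a passage is possible. Let its *cost* $\ell$ be the number of bits among $x_{r+2},\ldots,x_t$ whose values it forces. Set $\ell=\infty$ if no passage is possible.

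Passages with earlier starts force these same bits. Hence, under any parameter $q$, and given that the machine is at a home at an earlier time, the probability of a passage is at most $\max\{q,\bar q\}^\ell$. Its unconditional probability under $P_b$ is at least $\theta^{\ell+1}/3$.

Call a passage to the opposite home a *switch*. Let $\ell_t$ be the smaller cost of the two switches ending at time $t$, and put $q_t=\bar\theta^{\ell_t}$. Then
$$\epsilon_t\ge\sum_bP_b\{\text{switch from }b\text{ ending at }t\}\ge\frac\theta3\,q_t^\gamma,\tag{15}$$
so $q_t\to0$. In the same way, if $B_t$ predicts $1-b$, the cost of a passage from home $b$ to $B_t$ tends to infinity. Consequently, for fixed $0<q<1$ and uniformly in $r<t$ as $t\to\infty$,
$$P_q\{\text{no switch in }(r,t],\ \hat x_{t+1}=b\mid z_r=H_r^b\}\ge1-2\sum_{r<i\le t}\max\{q,\bar q\}^{\ell_i}-o(1).\tag{16}$$

We claim that $\sum_tq_t^{\gamma-1}<\infty$. This is clear if $\sum_tq_t<\infty$. Otherwise, as in the two-state argument of [5], divide the large times into consecutive blocks, with the sum of $q_t$ over each block lying in $[1/40,1/20]$. Let block $i$ have length $n_i$, and let $\sigma_i\in(0,1]$ be its sum of $q_t^\gamma$.

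For $t$ in block $i+1$, consider the runs whose last switch by time $t$ is to the wrong home and ends in block $i$. By (15) and (16), $\epsilon_t\ge\theta\sigma_i/6$ for large $i$. Thus $\sum_i\sigma_in_{i+1}<\infty$. Jensen's inequality gives $\sigma_i\ge n_i(40n_i)^{-\gamma}$. With $\tau=1/(\gamma-1)\le1$, it follows that
$$\sum_i\sigma_i\sigma_{i+1}^{-\tau}<\infty.$$

If $\tau=1$, this is impossible for a bounded positive sequence. If $\tau<1$, the weighted arithmetic–geometric mean inequality gives
$$\sigma_i^{1-\tau}\le(1-\tau)\,\sigma_i\sigma_{i+1}^{-\tau}+\tau\,\sigma_{i+1}^{1-\tau}.$$
Summing over an initial range of $i$ and rearranging shows that $\sum_i\sigma_i^{1-\tau}<\infty$. By Hölder's inequality, the sum of $q_t^{\gamma-1}=(q_t^\gamma)^{1-\tau}q_t^\tau$ over block $i$ is at most $\sigma_i^{1-\tau}$. This proves the claim.

Since $\bar\zeta^{\ell_t}\le q_t^{\gamma-1}$, we may choose $r$ with $2\sum_{i>r}\bar\zeta^{\ell_i}\le1/4$. The state $H_r^1$ is reachable, so it has positive probability under $\zeta$. By (16), given this state, the prediction at every sufficiently late time is 1 with probability at least $1/2$. Hence $\zeta$ is not learned. □

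## Appendix

*Proof of Lemma 1:* Suppose that an accepting run last visits a distinguished state at time $v$, and is last in a working state at time $t\ge v$. If $t>v$, the smallest dyadic interval containing both times is $[c-N,c+N)$, where $N$ is a power of two, $c$ is an odd multiple of $N$, and $v<c\le t$.

Accordingly, introduce an index $j=(N,c,z)$ for each such $N$, each such $c<n$, and each working state $z\ne C_c$. Put $N_j=N$. For $c-N\le v<c$, let $\alpha_{jv}$ be the probability of going from $C_v$ to $z$ at time $c$ without another visit to a distinguished state. Let $\beta_j$ be the probability, starting from $z$ at time $c$, of accepting within $N$ steps without visiting a distinguished state.

To cover $t=v$, introduce one more index for each $v$, with $N_j=1$, $\alpha_{jv}=1$, and $\beta_j$ the probability of accepting in one step from $C_v$. All other $\alpha_{jv}$ are zero. Then
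$$b_v=\sum_j\alpha_{jv}\beta_j.\tag{A.1}$$
Part 1) and the assertion about $\beta_j$ in part 2) are immediate.

For $j=(N,c,z)$, construct a closed test that starts in $C_{c-N}$ and accepts if it is in $z$ at time $c$. Let $\hat m_v$ be its probability of being in $C_v$ at time $v$. When there, it *launches* an excursion with probability $m_v(p)/\hat m_v(p)$, and otherwise it moves to $C_{v+1}$. An excursion imitates the original test until that test halts or reaches a distinguished state. In either case, the new test moves to the current distinguished state.

We check by induction on $v$ that this is well defined. At parameter $p$, each earlier launch time $r$ has probability $m_r(p)$. So $1-\hat m_v(p)$ is the probability that the original test is in a nondistinguished working state at time $v$, having visited a distinguished state in $[c-N,v)$. This is at most $1-m_v(p)$. Hence $\hat m_v(p)\ge m_v(p)>0$.

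At parameter $q$, a launch occurs at time $v$ with probability $k_{jv}(q)=m_v(p)\hat m_v(q)/\hat m_v(p)$. The acceptance probability of the new test is $\alpha_j=\sum_vk_{jv}\alpha_{jv}$. For the one-step indices, take the constant $\alpha_j=k_{jv}=m_v(p)$. In all cases,
$$k_{jv}(p)=m_v(p),\qquad k_{jv}(q)\le1,\qquad|k_{jv}'(p)|\le\Psi.$$
The last bound holds because $\hat m_v$ is itself the acceptance probability of a closed test of width $w$. Parts 3) and 4) now follow from $Y=\sum_{j,v}k_{jv}\alpha_{jv}\beta_j$ and (A.1). □

*Proof of Lemma 2:* Take an optimal deterministic closed test. Let $\mu_t(z)$ be its state probabilities, and let $V_t(y)$ be its acceptance probability from state $y$ at time $t$. We modify its transitions at times $t=1,\ldots,n$, in this order.

For a reachable state $z$ and a symbol $x$ of probability $P(x)$, put $r=(\ln\mu_{t-1}(z))'+(\ln P(x))'$. If $(z,x)$ is sent to $y$, its contribution to the objective is
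$$\mu_{t-1}(z)P(x)\,\big[\pm(rV_t(y)+V_t'(y))-\kappa V_t(y)\big].$$
Send it to the smallest $y$ that maximizes the bracket. This preserves optimality.

The bracket is affine in $r$, so the values of $r$ assigned to each $y$ form an interval. The new value of $(\ln\mu_t(y))'$ is an average of points in that interval. Thus, when the reachable states at each time are ordered by $(\ln\mu_t)'$, both transition maps are nondecreasing. At time $n$, it is optimal to accept the states with $\pm(\ln\mu_n)'>\kappa$. After reversing all orders if necessary, these form an upper set.

Now read the input backward. After reading $x_n,\ldots,x_{t+1}$, store the set of reachable states at time $t$ from which this suffix leads to acceptance. It is an upper set, and the next set is its preimage under the transition for $x_t$. Halt and accept if the set is full, and halt and reject if it is empty. One of these occurs by $t=0$, when there is a single reachable state.

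A chain of at most $w+1$ states has at most $w$ other upper sets, so this is a test of width $w$. Since the bits are i.i.d., reversing their order leaves the function $F$ unchanged. □

## References

[1] N. Merhav, M. Feder, and M. Gutman, "Some properties of sequential predictors for binary Markov sources," *IEEE Trans. Inform. Theory*, vol. 39, pp. 887–892, 1993.

[2] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, pp. 765–782, 1970.

[3] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, pp. 828–835, 1969.

[4] J. Koplowitz, "Necessary and sufficient memory size for m-hypothesis testing," *IEEE Trans. Inform. Theory*, vol. IT-21, pp. 44–46, 1975.

[5] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "On learning with finite memory," *IEEE Trans. Inform. Theory*, vol. 59, 2013; arXiv:1209.1122.

[6] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

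[7] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," in *Proc. FOCS*, 2010.

[8] J. Steinberger, "The distinguishability of product distributions by read-once branching programs," in *Proc. IEEE Conf. Computational Complexity*, 2013.

[9] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," in *Proc. FOCS*, 2021; ECCC TR21-083.

[10] K. Amano, "Bounds on the size of small depth circuits for approximating majority," in *Proc. ICALP*, 2009.

[11] B. Rossman, "The average sensitivity of bounded-depth formulas," in *Proc. FOCS*, 2015.

[12] D. Siegmund, "The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes," *Ann. Probab.*, vol. 4, pp. 914–924, 1976.

[13] J. N. Darroch and E. Seneta, "On quasi-stationary distributions in absorbing discrete-time finite Markov chains," *J. Appl. Probab.*, vol. 2, pp. 88–100, 1965.
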